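# An Approximate de Finetti Theorem for Multivariate Totally Positive Distributions with Identically Distributed Pairs

Claude

*Autonomous unpublished manuscript*

A random vector is multivariate totally positive of order 2 (MTP₂) when its density obeys $f(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)f(\mathbf y)$. Let $\mathbf X$ be an MTP₂ vector in $[0,1]^n$, $n\ge16$, whose ordered pairs $(X_i,X_j)$, $i\ne j$, all have the same distribution. It is proved that $\mathbf X$ can be coupled with a conditionally i.i.d. vector so that the mean absolute error per component is at most $C(\log\log n)^2/\log n$, with $C$ an absolute constant. For binary components the hypothesis amounts to equal means and equal covariances. The conclusion fails if MTP₂ is weakened to association. A similar approximation is obtained for binary MTP₂ vectors whose covariance matrix has a factor structure of low rank. Applications include an entropy formula and a mean field formula for Lipschitz supermodular functions with doubly transitive symmetry.

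## 1. Introduction and Overview

Positive dependence often allows information about pairs of variables to be extended to their joint distribution. The best known instance is that uncorrelated associated variables are independent (see Newman [17]). This paper concerns an extension of the same kind for symmetry.

A random vector $\mathbf X=(X_1,\dots,X_n)$ is called MTP₂ if it has a density, with respect to some product measure, such that

$$f(\mathbf x\vee\mathbf y)\,f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)\,f(\mathbf y). \tag{1.1}$$

Here $\vee$ and $\wedge$ are the componentwise maximum and minimum. Karlin and Rinott [13] construct such vectors from independent variables and one common variable (Propositions 3.8 and 3.9). They also derive inequalities for exchangeable MTP₂ vectors, illustrated by the equicorrelated normal law (Proposition 4.1 and Example 4.2). For an MTP₂ normal vector, the following three properties coincide:

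(i) all ordered pairs $(X_i,X_j)$, $i\ne j$, have the same distribution;

(ii) the components are exchangeable;

(iii) the components are conditionally i.i.d.

*Does the passage from (i) to (iii) need normality, or is total positivity enough?* The question does not appear to have been considered. The exact implication is false (Example 5.1), but we show that it holds asymptotically, for all $n$ components at once.

For laws $\mu,\nu$ on $[0,1]^n$, put

$$\bar d(\mu,\nu)=\min\ \frac1n\sum_{i=1}^nE|X_i-Y_i|, \tag{1.2}$$

the minimum being over couplings of $\mathbf X\sim\mu$ and $\mathbf Y\sim\nu$. Let $\mathbf X^*$ be a sample of size $n$ drawn with replacement from the components of $\mathbf X$. Its law $\mathscr L(\mathbf X^*)$ is a mixture of i.i.d. laws. Our principal result, Theorem 5.1, is as follows.

*If $\mathbf X\in[0,1]^n$, $n\ge16$, is MTP₂ and satisfies* (i), *then*

$$\bar d\big(\mathscr L(\mathbf X),\mathscr L(\mathbf X^*)\big)\le C\,\frac{(\log\log n)^2}{\log n}. \tag{1.3}$$

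Unbounded variables are covered after a common bounded increasing transformation. No restriction is placed on the order or the strength of the interactions in $f$. By contrast, an associated vector satisfying (i) can stay a fixed distance from every exchangeable law (Example 5.2). We do not know the best rate in (1.3), and we make no assertion about total variation distance.

Several earlier results are related to (1.3). The finite de Finetti theorem of Diaconis and Freedman [4] assumes (ii). Conditioning on a few random components makes most pairs nearly independent (Montanari [16], Raghavendra and Tan [18]), but does not control the whole vector. Approximations in $\bar d$ by mixtures of product laws are known when the gradient of $\log f$ has low complexity, notably for exponential random graphs (Eldan and Gross [6], Austin [1], Winstein [20]). We assume nothing of that kind.

The closest method is that of Graham and Grimmett [10], who extended the influence inequalities of [12, 3] to MTP₂ laws. Kudekar et al. [14] combined influence inequalities with double transitivity in coding theory. Applied directly to our problem, this approach requires the covariances in a row to sum to $o(\log n)$, whereas under (i) the sum may have order $n$. Conditioning on a sample reduces the sum, but it could create strongly correlated pairs whose location depends on the observed values. Most of the proof is devoted to overcoming this.

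The paper is arranged as follows. Section 2 shows that suitably coupled replicas of a binary MTP₂ vector exhibit few distinct patterns. Section 3 deduces estimates for regression on a small set of components. Section 4 proves a general theorem on approximate conditional independence. Section 5 contains (1.3), its analog for factor models, applications, and examples.

Throughout, $C$ denotes an absolute constant that may change from line to line, and logarithms are natural. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy, and $h(p)$ and $\operatorname{kl}(p,q)$ for their Bernoulli versions. We use the following facts from [13, Propositions 3.2–3.4, Theorems 4.1 and 4.2]:

- Products, marginals, conditional laws, and compositions of MTP₂ functions are MTP₂.
- Increasing functions of an MTP₂ vector have nonnegative covariance.
- The conditional mean of a component, given any set of components, is increasing in their values.

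## 2. Lattice Combinations of Coupled Replicas

In this section and the next, $\mathbf X$ has a strictly positive MTP₂ probability function $f$ on $\{0,1\}^n$, $n\ge3$. The functions

$$f_i(x_1,\dots,x_{i-1})=\Pr(X_i=1\mid X_1=x_1,\dots,X_{i-1}=x_{i-1})$$

are then increasing.

Fix $1\le k\le n$. For $\omega\in\{0,1\}^k$ and $U\in[0,1)^n$, define $\mathbf Y(\omega,U)$ recursively by

$$Y_i=\mathbf 1\{U_i<p_i\},\qquad p_i=\begin{cases}\omega_i,&i\le k,\\ f_i(Y_1,\dots,Y_{i-1}),&i>k.\end{cases} \tag{2.1}$$

If $U$ is uniform, $\mathbf Y(\omega,U)$ has the conditional law of $\mathbf X$ given $(X_1,\dots,X_k)=\omega$.

Let $\omega^1,\dots,\omega^L$ be independent copies of $(X_1,\dots,X_k)$, independent of $U$. We call the vectors $\mathbf Y^l=\mathbf Y(\omega^l,U)$ *replicas*. They all use the same $U$, and each has law $f$. Let $\mathscr F_i$ be generated by $\omega^1,\dots,\omega^L,U_1,\dots,U_i$.

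For a nonconstant increasing function $\varphi:\{0,1\}^L\to\{0,1\}$, set

$$W_i^\varphi=\varphi(Y_i^1,\dots,Y_i^L).$$

Given $\mathscr F_{i-1}$, this is a decreasing function of $U_i$. Thus $W_i^\varphi=\mathbf 1\{U_i<p_i^\varphi\}$ with $p_i^\varphi$ measurable with respect to $\mathscr F_{i-1}$. Define the *cost* of $\varphi$ by

$$K(\varphi)=\sum_{i=1}^nE\operatorname{kl}\big(p_i^\varphi,\ f_i(W_1^\varphi,\dots,W_{i-1}^\varphi)\big). \tag{2.2}$$

The next proposition uses the entropy calculation behind transport proofs of the four functions theorem (Gozlan et al. [9]; see also [15]).

**Proposition 2.1.** *Each coordinate function has cost at most $k$. Moreover,*

$$0\le D\big(\mathscr L(\mathbf W^\varphi)\,\|\,f\big)\le K(\varphi), \tag{2.3}$$

$$K(\varphi\vee\psi)+K(\varphi\wedge\psi)\le K(\varphi)+K(\psi). \tag{2.4}$$

*Proof.* For a coordinate function, the terms of (2.2) with $i>k$ vanish and the others sum to $H(X_1,\dots,X_k)\le k$.

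For general $\varphi$, factoring $f$ into conditional probabilities gives

$$K(\varphi)=-E\log f(\mathbf W^\varphi)-\sum_iE\,h(p_i^\varphi).$$

The last sum is $\sum_iH(W_i^\varphi\mid\mathscr F_{i-1})\le H(\mathbf W^\varphi)$, which proves (2.3).

The thresholds for $\varphi\vee\psi$ and $\varphi\wedge\psi$ are the larger and the smaller of $p_i^\varphi,p_i^\psi$. Hence the entropy terms cancel in (2.4), and the remaining inequality follows from (1.1). ∎

Call $(Y_i^1,\dots,Y_i^L)$ the *pattern* of component $i$. Although $2^L$ patterns are possible, few occur. The induction in the following proof adapts Razborov's argument [19] that random Boolean functions have small submodular complexity.

**Theorem 2.1.** *For $L\ge2$, the number $M$ of distinct patterns satisfies*

$$EM\le3L^2\sqrt{kn}. \tag{2.5}$$

*Proof.* Name the $L$ Boolean variables $y_1,y_2,z_1,\dots,z_{L-2}$. For $0\le s\le L-2$, give the points $z\in\{0,1\}^s$ independent uniform labels $a(z)\in\{1,2\}$, independent of the replicas. Write $|z|=z_1+\dots+z_s$. For $0\le j\le s$, define

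$$\varphi_{s,j}=\begin{cases}1,&|z|>j,\\ y_{a(z)},&|z|=j,\\ 0,&|z|<j.\end{cases}$$

These functions are increasing and nonconstant, and $\varphi_{s,0}\ge\dots\ge\varphi_{s,s}$. With $E_a$ denoting the average over labels, we claim that

$$\sum_{j=0}^sE_aK(\varphi_{s,j})\le(s+1)k. \tag{2.6}$$

For $s=0$ this follows from Proposition 2.1. To pass from $s$ to $s+1$, put

$$\chi_0=z_{s+1},\qquad\chi_{j+1}=z_{s+1}\wedge\varphi_{s,j},\qquad\psi_j=\varphi_{s,j}\vee\chi_j\qquad(0\le j\le s),$$

and $\psi_{s+1}=\chi_{s+1}$. Since $\varphi_{s,j}\wedge\chi_j=\chi_{j+1}$, inequality (2.4) gives

$$K(\psi_j)+K(\chi_{j+1})\le K(\varphi_{s,j})+K(\chi_j).$$

Summing, we obtain

$$\sum_{j=0}^{s+1}K(\psi_j)\le\sum_{j=0}^sK(\varphi_{s,j})+k.$$

Now $\psi_j$ equals $\varphi_{s,j}$ when $z_{s+1}=0$ and $\varphi_{s,j-1}$ when $z_{s+1}=1$, with the conventions $\varphi_{s,-1}=1$ and $\varphi_{s,s+1}=0$. These two functions use disjoint sets of labels. Each $\psi_j$ therefore has the distribution of $\varphi_{s+1,j}$, and (2.6) follows.

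Take $s=L-2$, and write the pattern of $i$ as $(Y_i^1,Y_i^2,Z_i)$. Call $i$ *fresh* if $Y_i^1\ne Y_i^2$ and no $i'<i$ has both $Y_{i'}^1\ne Y_{i'}^2$ and $Z_{i'}=Z_i$. Let

$$\pi_{ij}=\Pr(i\text{ is fresh},\ |Z_i|=j\mid\mathscr F_{i-1}).$$

Condition on $\mathscr F_{i-1}$ and suppose $\pi_{ij}>0$. Because $Z_i$ decreases with $U_i$, it has just one possible value $z$ with $|z|=j$. Consider the effect on $\varphi=\varphi_{s,j}$ of switching the label $a(z)$.

The threshold $p_i^\varphi$ changes by exactly $\pi_{ij}$, since the events $\{Y_i^1=1\}$ and $\{Y_i^2=1\}$ are conditionally nested. The values $W_1^\varphi,\dots,W_{i-1}^\varphi$ do not change, since every earlier component with $Z_{i'}=z$ has $Y_{i'}^1=Y_{i'}^2$. By Pinsker's inequality $\operatorname{kl}(p,q)\ge2(p-q)^2$, the $i$th integrand of (2.2), averaged over this label, is at least $\pi_{ij}^2/2$.

Thus (2.6) yields $\sum_{i,j}E\pi_{ij}^2\le2(L-1)k$. There are $n(L-1)$ terms, so the expected number of fresh components is

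$$\sum_{i,j}E\pi_{ij}\le(L-1)\sqrt{2kn}.$$

The number of distinct patterns whose first two entries differ is at most twice the number of fresh components. In every nonconstant pattern, the first entry differs from one of the other $L-1$. The replicas are exchangeable, so

$$EM\le2+2(L-1)^2\sqrt{2kn}\le3L^2\sqrt{kn}.\qquad∎$$

## 3. Regression on a Small Set of Components

For $S\subseteq\{1,\dots,n\}$, let $E_S$ denote conditional expectation given $\mathbf X_S=(X_i)_{i\in S}$. Put

$$c_{ij}(S)=E\operatorname{Cov}(X_i,X_j\mid\mathbf X_S).$$

Norms and inner products of random variables are those of $L^2$.

**Proposition 3.1.** (a) *The quantity $c_{ij}(S)$ is nonnegative and decreases as $S$ grows.*

(b) *Let $S_0$ be fixed, and let $1\le m<n$ with $m\ge2|S_0|$. If $S$ is a uniformly chosen $m$-element superset of $S_0$, the average of $\sum_{i,j}c_{ij}(S)$ is at most $n(n-m)/m$.*

*Proof.* Conditional laws are associated, so $c_{ij}(S)\ge0$. For $S\subseteq S'$,

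$$c_{ij}(S)-c_{ij}(S')=E\operatorname{Cov}(E_{S'}X_i,E_{S'}X_j\mid\mathbf X_S)\ge0,$$

because both regressions are increasing.

The sum in (b) is the least mean square error in estimating $\sum_iX_i$ from $\mathbf X_S$. With $s=|S_0|$, use the estimator

$$\sum_{i\in S_0}X_i+\frac{n-s}{m-s}\sum_{i\in S\setminus S_0}X_i.$$

By the variance formula for sampling without replacement, its mean square error, averaged over $S$, is at most

$$\frac{(n-s)^2(n-m)}{4(m-s)(n-s-1)}\le\frac{n(n-m)}m.\qquad∎$$

We shall use an elementary fact. If $v_1,\dots,v_n$ have Gram matrix $G$, and $P$ is an orthogonal projection of rank at most $r$, then $\sum_i\|Pv_i\|^2$ is at most the sum of the $r$ largest eigenvalues of $G$. Hence

$$\sum_i\|Pv_i\|^2\le\min\Big\{r\lambda_{\max}(G),\ \Big(r\sum_{i,j}G_{ij}^2\Big)^{1/2}\Big\}. \tag{3.1}$$

Also, applying one orthogonal projection to all the $v_i$ cannot increase $\lambda_{\max}(G)$.

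**Theorem 3.1.** *Suppose $X_i=\theta_i+e_i$, where the $\theta_i$ span a subspace of $L^2$ of dimension at most $r$, and the matrix $(Ee_ie_j)$ has largest eigenvalue at most $\Lambda$, $\Lambda\ge1$. Put*

$$\rho(S)=\frac1n\sum_i\|E_SX_i-\theta_i\|^2.$$

*For each $1\le m<n$ there is a set $S_1$ of size $m$ such that every $S\supseteq S_1$ satisfies*

$$\rho(S)\le16\Lambda(\log n)\Big(\frac{|S|}n\Big)^{1/8}+\frac{3\Lambda r}n+2\sqrt{\frac rm}. \tag{3.2}$$

*Proof.* By orthogonality,

$$n\rho(S)=\sum_i\|E_Se_i\|^2+\sum_i\|(I-E_S)\theta_i\|^2. \tag{3.3}$$

We bound the first sum for an arbitrary nonempty $S$, relabeled as $\{1,\dots,k\}$. Let $P$ project onto the span of the $E_S\theta_i$, and set

$$\zeta_i=(I-P)E_Se_i=(I-P)E_SX_i,\qquad\sigma=\frac1n\sum_i\|\zeta_i\|^2.$$

By (3.1), the first sum is at most $\Lambda r+n\sigma$. Regard the $\zeta_i$ as functions of $\omega=\mathbf X_S$. Construction (2.1) gives

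$$n\sigma=\sum_i\langle\zeta_i,E_SX_i\rangle=E_U\sum_i\langle\zeta_i,Y_i(\cdot,U)\rangle. \tag{3.4}$$

Let $\gamma=(k/n)^{1/8}$. For fixed $U$, choose a maximal subfamily $\mathscr N$ of the functions $Y_i(\cdot,U)$ whose mutual squared distances exceed $\gamma$. We bound its size by the sampling argument of Dudley [5]. Take

$$L=\lceil2\gamma^{-1}\log n\rceil\le3\gamma^{-1}\log n$$

replicas. Given $U$, two members of $\mathscr N$ have the same pattern with probability at most $(1-\gamma)^L\le n^{-2}$. All their patterns are therefore distinct with probability at least $1/2$. Theorem 2.1 gives

$$E|\mathscr N|\le2EM\le6L^2\sqrt{kn}.$$

In (3.4), replace each $Y_i(\cdot,U)$ by a member of $\mathscr N$ within distance $\sqrt\gamma$. The error is at most $n\sqrt{\sigma\gamma}$. The replacements have norm at most 1 and span at most $|\mathscr N|$ dimensions. By (3.1) and Schwarz's inequality, the new sum is at most $\sqrt{n\Lambda|\mathscr N|}$. Thus

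$$\sigma\le\sqrt{\Lambda E|\mathscr N|/n}+\sqrt{\sigma\gamma}.$$

Using $2\sqrt{\sigma\gamma}\le\sigma+\gamma$, we obtain

$$\sigma\le5L\sqrt\Lambda\,\gamma^2+\gamma\le16\Lambda\gamma\log n.$$

For the second sum in (3.3), use Proposition 3.1(b) with $S_0$ empty to choose $S_1$. Since $0\le c_{ij}\le1$, we have $\sum_{i,j}c_{ij}(S_1)^2\le n^2/m$. Let $\Pi$ project onto the span of the $(I-E_{S_1})\theta_i$. Then

$$(I-E_{S_1})\theta_i=\Pi(I-E_{S_1})X_i-\Pi(I-E_{S_1})e_i.$$

The variables $(I-E_{S_1})X_i$ have Gram matrix $(c_{ij}(S_1))$. The two bounds in (3.1) therefore give

$$\sum_i\|(I-E_{S_1})\theta_i\|^2\le2n\sqrt{r/m}+2\Lambda r.$$

Enlarging $S_1$ decreases the left side, and (3.2) follows. ∎

## 4. Approximate Conditional Independence

**Theorem 4.1.** *Let $\mathbf X\in\{0,1\}^n$, $n\ge16$, be MTP₂, and partition its indices into blocks. Let $\Lambda\ge1$ and $1/n\le\varepsilon<1$. Suppose $X_i=\theta_i+e_i$, where*

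(A) *the $\theta_i$ span a subspace of $L^2$ of dimension at most $\varepsilon n$;*

(B) *the matrix $(Ee_ie_j)$ has diagonal entries at most 1 and largest eigenvalue at most $\Lambda$;*

(C) *$Ee_ie_j\le\varepsilon$ whenever $i$ and $j$ belong to different blocks.*

*Put*

$$\delta=\frac{\big(\log(\Lambda\log n)\big)^2}{\log(1/\varepsilon)}.$$

*Then, on an enlarged probability space, there is a finite-valued random variable $\omega$ such that*

$$E\,\bar d\Big(\mathscr L(\mathbf X\mid\omega),\ \bigotimes_{\text{blocks }A}\mathscr L(\mathbf X_A\mid\omega)\Big)\le C\delta, \tag{4.1}$$

$$\frac1n\sum_iE\big|E(X_i\mid\omega)-\theta_i\big|\le C\delta. \tag{4.2}$$

The proof requires an $L^1$ form of Friedgut's argument [8], applied to binary digits as in [3]. Regard a uniform $U\in[0,1)^n$ as a countable family of independent fair digits. For measurable $g:[0,1)^n\to[0,1]$, let $I_\alpha(g)$ be the mean absolute change in $g$ when digit $\alpha$ is flipped.

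**Proposition 4.1.** *Let $U'$ be obtained from $U$ by independently resampling the digits outside a set $J$. For every $N>0$ and every integer $Q\ge1$,*

$$E|g(U)-g(U')|\le\frac1Q+\Big(\frac1N+3^N\sqrt{Q\sup_{\alpha\notin J}I_\alpha(g)}\Big)\sum_\alpha I_\alpha(g). \tag{4.3}$$

*Proof.* Let $\hat u(R)$ be the Walsh coefficients of a function $u$, indexed by finite sets of digits. Bonami's inequality [2] states that

$$\sum_R3^{-|R|}\hat u(R)^2\le\|u\|_{4/3}^2.$$

Suppose $0\le u\le1$. Let $\Delta_\alpha u$ be half the difference between $u$ and its value after flipping $\alpha$. Its expansion consists of the terms of $u$ with $\alpha\in R$. Parseval's identity and Bonami's inequality, applied to $\Delta_\alpha u$, give

$$\sum_R|R|\hat u(R)^2\le\frac14\sum_\alpha I_\alpha(u),\qquad\sum_{R\ni\alpha,\ |R|\le N}\hat u(R)^2\le3^N\big(I_\alpha(u)/2\big)^{3/2}.$$

Consequently

$$E\big(u(U)-u(U')\big)^2=2\sum_{R\not\subseteq J}\hat u(R)^2\le\frac1N\sum_\alpha I_\alpha(u)+3^N\sum_{\alpha\notin J}I_\alpha(u)^{3/2}. \tag{4.4}$$

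Apply this to $u_s=\min\{1,(Qg-s)_+\}$, $0\le s<Q$. For any two arguments, the absolute differences of the $u_s$ sum to $Q$ times that of $g$. At most two of them lie strictly between 0 and 1. Hence $\sum_sI_\alpha(u_s)=QI_\alpha(g)$, and

$$Q|g(U)-g(U')|\le\frac12+\sum_s\big(u_s(U)-u_s(U')\big)^2.$$

Sum (4.4) over $s$, use $I_\alpha(u_s)\le QI_\alpha(g)$, and divide by $Q$. ∎

*Proof of Theorem 4.1.* Put $B=\Lambda\log n$, so that $\log B\ge1$. The left sides of (4.1) and (4.2) never exceed 2, so we may assume that $\delta$ is below a small absolute constant. Then $B\ge\log(1/\varepsilon)\ge1/\delta$ is large, and

$$B^{-1}\le\delta,\qquad\varepsilon\le B^{-1/\delta}. \tag{4.5}$$

In particular, each fixed power of $B$ appearing below is smaller than each fixed positive power of $1/\varepsilon$ appearing below.

**Step 1. Addition of noise.** Flip each component independently with probability $\beta=1/B$. The flipping kernel is TP₂, so the resulting vector is MTP₂. The conditional probability that any of its components equals 1, given other components, lies in $[\beta,1-\beta]$.

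Replace $\theta_i$ by $\beta+(1-2\beta)\theta_i$. The new residual is $(1-2\beta)e_i$ plus a noise term of norm at most 1. The noise terms are orthogonal to one another and to every $e_j$. Thus (C) persists, the dimension in (A) is at most $2\varepsilon n$, and the eigenvalue in (B) is at most $2\Lambda$.

For any $\omega$, these replacements change the left sides of (4.1) and (4.2) by at most $C\beta$. We may therefore work with the noisy vector, still denoted by $\mathbf X$.

**Step 2. An initial conditioning set.** Apply Theorem 3.1 with $m=\lceil\sqrt\varepsilon\,n\rceil$. The first term in (3.2) dominates the others up to a constant, so

$$\rho(S)\le CB(|S|/n)^{1/8}\qquad(S\supseteq S_1). \tag{4.6}$$

In particular, $\rho(S_1)\le CB\varepsilon^{1/16}\le\varepsilon^{1/20}$.

Let $d_i=\|E_{S_1}X_i-\theta_i\|$. At most $\varepsilon^{1/60}n$ indices have $d_i>\varepsilon^{1/60}$. Adjoin them to $S_1$, obtaining a set $S_0$ with $|S_0|\le3\varepsilon^{1/60}n$. Expanding $Ee_ie_j$ shows that

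$$c_{ij}(S_1)\le Ee_ie_j+d_i+d_j+d_id_j.$$

Also, $c_{ij}(S)=0$ if either index is in $S$. Proposition 3.1(a) now gives

$$c_{ij}(S)\le4\varepsilon^{1/60}\qquad(S\supseteq S_0;\ i,j\text{ in different blocks}). \tag{4.7}$$

**Step 3. A random order.** Place $S_0$ first and the remaining components in uniformly random order. Number the components by their positions. The symbol $\mathbb E$ will include an average over the order. Set

$$k=\lceil nB^{-44}\rceil,\qquad t=\lceil nB^{-40}\rceil,\qquad T=\{k+1,\dots,k+t\}.$$

By (4.5) and $n\ge1/\varepsilon$, we have $2|S_0|\le k$, $k+t\le n/2$, and $k/t\le2B^{-4}$. By (4.6), for every order,

$$\rho(\{1,\dots,j\})\le CB^{-4}\qquad(k\le j\le k+t). \tag{4.8}$$

Take $\omega=(X_1,\dots,X_k)$. Then (4.2) holds for every order.

Write $c_{iv}=c_{iv}(\{1,\dots,i-1\})$. Given the first $i-1$ positions, the next component is uniform among the remaining $n-i+1$. Proposition 3.1(b) therefore yields $\mathbb E\sum_vc_{iv}\le n/(i-1)$ for $i>k$. Thus

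$$\mathbb E\,\frac1n\sum_v\sum_{i>k}c_{iv}\le1+\log(n/k)\le45\log B. \tag{4.9}$$

**Step 4. Replicas are nearly ordered by their conditional means.** Consider two replicas $\mathbf Y=\mathbf Y(\omega,U)$ and $\mathbf Y'=\mathbf Y(\omega',U)$. Let $m_v(\omega)=E(X_v\mid\omega)$, abbreviated to $m_v$, and write $m_v'=m_v(\omega')$. For a fixed order, define

$$\tau_v(U)=\Pr(Y_v>Y_v',\ m_v\le m_v'\mid U).$$

We claim that

$$\mathbb E\,\frac1n\sum_v\tau_v(U)\le CB^{-2}. \tag{4.10}$$

For $v\le k$, the term is zero. In general $E(Y_v-Y_v'\mid\omega,\omega')=m_v-m_v'$, which implies

$$2E\tau_v(U)\le E|Y_v-Y_v'|-E|m_v-m_v'|. \tag{4.11}$$

For a binary vector $\mathbf x$, let $Z(\mathbf x)$ be its average over the positions beyond $k$, minus its average over $T$. Given the first $k$ positions, the components in $T$ form a uniform sample of the rest. Hoeffding's inequality for sampling without replacement [11] gives

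$$\mathbb E\,e^{\lambda Z(\mathbf X)}\le e^{\lambda^2/(8t)}\qquad(\lambda\in\mathbb R).$$

Let $\mathbf W$ be either $\mathbf Y\vee\mathbf Y'$ or $\mathbf Y\wedge\mathbf Y'$. Proposition 2.1 gives $D(\mathscr L(\mathbf W)\|f)\le2k$ for every order. Apply the entropy inequality

$$\lambda EZ(\mathbf W)\le D(\mathscr L(\mathbf W)\|f)+\log Ee^{\lambda Z(\mathbf X)},$$

and average over the order using Jensen's inequality. The choices $\lambda=\pm4\sqrt{kt}$ give $|\mathbb EZ(\mathbf W)|\le\sqrt{k/t}$. Subtracting the meet from the join, we obtain

$$\mathbb E\,\frac1{n-k}\sum_{v>k}|Y_v-Y_v'|\le\mathbb E\,\frac1t\sum_{i\in T}|Y_i-Y_i'|+CB^{-2}. \tag{4.12}$$

For $i\in T$, construction (2.1) gives

$$E|Y_i-Y_i'|=E|p_i-p_i'|\le E|m_i-m_i'|+2E|p_i-m_i|.$$

The variables $p_i$ and $m_i$ are regressions on the first $i-1$ and the first $k$ components, respectively. The component in position $i$ is uniform among at least $n/2$ candidates. Hence (4.8) gives $\mathbb E(p_i-m_i)^2\le CB^{-4}$.

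Finally, the regression functions $m_v$ do not depend on how the components beyond position $k$ are ordered. The averages of $|m_v-m_v'|$ over $T$ and over all $v>k$ thus have the same expectation. Combining these facts with (4.11) and (4.12) proves (4.10).

**Step 5. Resampling outside a block.** For each block $A$, let $U^A$ agree with $U$ on $A$ and consist of new independent uniforms elsewhere. Use different new variables for different blocks. Define

$$\widetilde Y_v=Y_v(\omega,U^A)\qquad(v\in A).$$

The vectors $U^A$ are independent and uniform. Given $\omega$, the vector $\widetilde{\mathbf Y}$ therefore has the product law in (4.1).

Fix $v\in A$, and put $g_v(U)=E_\omega Y_v(\omega,U)$. Given $U$ and $U^A$, consider the sets

$$G=\{\omega:Y_v(\omega,U)=1\},\qquad G'=\{\omega:Y_v(\omega,U^A)=1\}.$$

Suppose $\omega\in G\setminus G'$ and $\omega'\in G'\setminus G$. If $m_v(\omega)\le m_v(\omega')$, this pair contributes to $\tau_v(U)$. Otherwise the reversed pair contributes to $\tau_v(U^A)$. Thus

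$$\Pr(G\setminus G')\Pr(G'\setminus G)\le\tau_v(U)+\tau_v(U^A).$$

The probability of $G\triangle G'$ is $|\Pr(G)-\Pr(G')|$ plus twice the smaller of the two factors on the left. It follows that

$$\Pr(Y_v\ne\widetilde Y_v)\le E|g_v(U)-g_v(U^A)|+2\sqrt{2E\tau_v(U)}. \tag{4.13}$$

The conditioning variable has been averaged out of $g_v$, so its influences can be bounded by the averaged covariances $c_{iv}$.

**Step 6. The influences of $g_v$.** The digits of $U_i$ have no influence when $i\le k$. For $i>k$, condition on $\omega,U_1,\dots,U_{i-1}$. Flipping the $j$th digit of $U_i$ changes $Y_i$ with probability at most

$$2\min\{2^{-j},p_i,1-p_i\}.$$

The subsequent construction is increasing in $Y_i$. Given that $Y_i$ changes, the probability that $Y_v$ changes is therefore the difference of its two conditional means. This difference equals

$$\frac{\operatorname{Cov}(X_i,X_v\mid X_1,\dots,X_{i-1})}{p_i(1-p_i)},$$

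evaluated at the values already constructed. Since $\min(p_i,1-p_i)\ge1/B$, we obtain

$$I_{(i,j)}(g_v)\le4\min\{1,2^{-j}B\}\,c_{iv}. \tag{4.14}$$

By (4.9),

$$\mathbb E\,\frac1n\sum_v\sum_\alpha I_\alpha(g_v)\le C(\log B)^2.$$

By (4.7), every digit outside the block of $v$ has influence at most $16\varepsilon^{1/60}$.

Apply Proposition 4.1 with $J$ the set of digits in that block, $Q=\lceil B\rceil$, and $N=\log(1/\varepsilon)/400$. Both $3^N$ and $\sqrt Q$ are at most $\varepsilon^{-1/360}$. The expression in parentheses in (4.3) is thus at most

$$N^{-1}+4\varepsilon^{1/360}\le C/\log(1/\varepsilon).$$

Together with (4.10) and (4.13), this gives

$$\mathbb E\,\frac1n\sum_v|Y_v-\widetilde Y_v|\le\frac CB+\frac{C(\log B)^2}{\log(1/\varepsilon)}\le C\delta.$$

Some fixed order satisfies the same bound. For that order, both (4.1) and (4.2) hold. ∎

## 5. Identically Distributed Pairs and Factor Models. Applications and Examples

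We use two immediate properties of $\bar d$. It is jointly convex under mixing. Between product laws, it is at most the average of the distances between their factors.

**Theorem 5.1.** *Let $\mathbf X\in[0,1]^n$, $n\ge16$, be MTP₂, and suppose all ordered pairs $(X_i,X_j)$, $i\ne j$, have the same law. Then* (1.3) *holds.*

*Proof.* Put $q=\lceil\log n\rceil$, and round each component down to a multiple of $1/q$. This changes the distance in (1.3) by at most $2/q$. The rounded vector is MTP₂, by the inequality

$$\Pr(\mathbf X\in R\vee R')\Pr(\mathbf X\in R\wedge R')\ge\Pr(\mathbf X\in R)\Pr(\mathbf X\in R')$$

for rectangles [13, Corollary 2.1]. We may therefore assume that $\mathbf X$ is already rounded.

Define $\xi_{ia}=\mathbf 1\{X_i\ge a/q\}$ for $1\le a\le q$. This encoding is injective and preserves $\vee$ and $\wedge$. Hence $\boldsymbol\xi$ is a binary MTP₂ vector with $qn$ components. Let each $i$ define a block, and set

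$$\theta_{ia}=\frac1n\sum_j\xi_{ja},\qquad e_{ia}=\xi_{ia}-\theta_{ia}.$$

The $\theta_{ia}$ span at most $q$ dimensions. Since the pairs are identically distributed,

$$Ee_{ia}e_{jb}=\Big(\mathbf 1\{i=j\}-\frac1n\Big)\big(E\xi_{1a}\xi_{1b}-E\xi_{1a}\xi_{2b}\big).$$

This is the Kronecker product of a projection and a $q\times q$ matrix with entries in $[-1,1]$. Theorem 4.1 applies with $\Lambda=q$ and $\varepsilon=1/n$, giving $\delta\le C(\log\log n)^2/\log n$.

Let $\nu_i=\mathscr L(X_i\mid\omega)$. Since $X_i=q^{-1}\sum_a\xi_{ia}$, inequality (4.1) places $\mathscr L(\mathbf X)$ within $C\delta$ of the mixture $E\bigotimes_i\nu_i$.

Let $\hat\nu$ be the empirical distribution of the components of $\mathbf X$. Quantile coupling gives

$$\bar d(\nu_i,\hat\nu)\le\frac1q\sum_a\big|E(\xi_{ia}\mid\omega)-\theta_{ia}\big|.$$

By (4.2), the mixture is in turn within $C\delta$ of $E\,\hat\nu^{\otimes n}=\mathscr L(\mathbf X^*)$. ∎

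For binary variables, a factor structure can replace symmetry.

**Theorem 5.2.** *Let $\mathbf X\in\{0,1\}^n$, $n\ge16$, be MTP₂ with covariance matrix $\Gamma\Gamma'+\Psi$. Here $\Gamma$ is $n\times r$, $r+1<n$, and $\Psi$ is nonnegative and diagonal. There are a random vector $\Theta\in\mathbb R^r$ and a binary vector $\mathbf X^\circ$, with independent components given $\Theta$, such that*

$$\bar d\big(\mathscr L(\mathbf X),\mathscr L(\mathbf X^\circ)\big)\le\frac{C(\log\log n)^2}{\log\big(n/(r+1)\big)}.$$

*The conditional mean of $X_i^\circ$ is $EX_i+(\Gamma\Theta)_i$, truncated to $[0,1]$.*

*Proof.* Let $V=(\Gamma,\Psi^{1/2})$, with Moore–Penrose inverse $V^+$, and let $\mathbf G$ be an independent standard normal vector. Then

$$\mathbf Z=V^+(\mathbf X-E\mathbf X)+(I-V^+V)\mathbf G$$

has mean zero and identity covariance, and $V\mathbf Z=\mathbf X-E\mathbf X$. Let $\Theta$ consist of its first $r$ components, and put $\theta_i=EX_i+(\Gamma\Theta)_i$. The residuals have Gram matrix $\Psi$.

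Apply Theorem 4.1 with singleton blocks, $\Lambda=1$, and $\varepsilon=(r+1)/n$. Truncating $\theta_i$ can only improve (4.2). The proof finishes as in Theorem 5.1. ∎

In the next two corollaries, $n\ge16$ and $\delta_n$ denotes the right side of (1.3).

**Corollary 5.1.** *Let $\mathbf X\in\{0,1\}^n$ be MTP₂ with equal means and equal off-diagonal covariances, and let $\bar X=n^{-1}\sum_iX_i$. If $\delta_n\le1/2$, then*

$$Eh(\bar X)-h(\delta_n)\le\frac{H(\mathbf X)}n\le Eh(\bar X)+\frac{\log(n+1)}n. \tag{5.1}$$

*Proof.* The upper bound holds for every binary vector, by conditioning on $\bar X$ and using $\binom nj\le e^{nh(j/n)}$. For the lower bound, $H(\mathbf X^*)\ge nEh(\bar X)$. Under an optimal coupling in (1.3), Fano's inequality gives $H(\mathbf X^*\mid\mathbf X)\le nh(\delta_n)$. ∎

**Corollary 5.2.** *Let $F$ be a supermodular function on $\{0,1\}^n$, invariant under a doubly transitive group of permutations of the components. Suppose that changing one component changes $F$ by at most $\kappa$. Let $E_p$ refer to independent Bernoulli$(p)$ components. Then*

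$$0\le\frac1n\log\sum_{\mathbf x}e^{F(\mathbf x)}-\max_{0\le p\le1}\Big\{\frac{E_pF}n+h(p)\Big\}\le\kappa\delta_n+\frac{\log(n+1)}n.$$

*Proof.* The lower bound is the Gibbs variational inequality. For the upper bound, let $\mathbf X$ have probabilities proportional to $e^F$. It satisfies the hypotheses of Theorem 5.1, and

$$\log\sum_{\mathbf x}e^{F(\mathbf x)}=EF(\mathbf X)+H(\mathbf X).$$

Now use $EF(\mathbf X)\le EF(\mathbf X^*)+n\kappa\delta_n$ and the upper bound in (5.1). ∎

**Example 5.1.** *Identically distributed pairs without exchangeability.* Index binary components by the affine space $\mathbb F_3^m$, $m\ge2$. For $\lambda>0$, put

$$f(\mathbf x)\propto\exp\Big(\lambda\sum_{\text{lines }\{i,j,l\}}x_ix_jx_l\Big).$$

Each monomial is supermodular, so $f$ is MTP₂. The affine group is doubly transitive, so the pairs are identically distributed. The indicator of a line is $e^\lambda$ times as probable as that of a noncollinear triple, so the law is not exchangeable. Theorem 5.1 applies uniformly in $\lambda$, and also after any function $a\sum_ix_i$ is added to the exponent.

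**Example 5.2.** *Association is insufficient.* Index the components by $\mathbb F_2^m$, with $n=2^m$. Select each of the $2n-2$ affine hyperplanes independently with probability $1/(2n-2)$, and let $\mathbf X$ be the indicator of their union. Its components are increasing functions of independent variables, hence associated (Esary, Proschan, and Walkup [7]). Its pairs are identically distributed by affine invariance.

With probability at least $1/e$, the vector $\mathbf X$ is the indicator of a single hyperplane. At most $2ne^{nh(0.1)}$ binary vectors lie within Hamming distance $n/10$ of such an indicator. Each has between $0.4n$ and $0.6n$ ones, so an exchangeable binary law gives it probability at most $(n+1)e^{-nh(0.4)}$. The total probability of these vectors therefore tends to zero, uniformly over exchangeable binary laws $\nu$. Hence

$$\inf_\nu\bar d\big(\mathscr L(\mathbf X),\nu\big)\ge\frac1{10e}-o(1).$$

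Rounding to the nearest integer gives half this bound for exchangeable laws on $[0,1]^n$. Thus no bound tending to zero can hold in Theorem 5.1 under association alone.
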